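\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Mixing properties of the ETAS process\\ and the estimation of its background rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ETAS process is the marked Hawkes process used to model earthquake catalogues. Its kernel decays like $t^{-p}$ and its productivities have a Pareto law of index $\kappa$. Put $\gamma=p-1/\kappa$. We prove that the stationary subcritical process is strongly mixing if and only if $\gamma>1/2$, a condition which fails for commonly reported parameter values. The same threshold governs inference. From a catalogue of length $T$, the minimax rate for estimating the background intensity is $T^{-1/2}$ if $\gamma\ge1/2$, and $(T\log^2T)^{-\gamma}$ if $\gamma<1/2$. The lower bound holds even if all other parameters are known, and it is attained when none of them is.
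\end{abstract}

\section{Introduction}

In a linear Hawkes process, immigrants arrive at a constant background rate and every event triggers a Poisson number of later events \citep{Hawkes1974}. The version used in seismology is the epidemic-type aftershock sequence (ETAS) model of \citet{Ogata1988}. It combines two power laws. The delay between an event and its direct aftershocks has a density of order $t^{-p}$, with $p$ typically near $1.1$ \citep{Utsu1995}. The expected number of these aftershocks depends on the magnitude of the event, and has a Pareto law of index $\kappa$. The estimates of \citet{Helmstetter2003} correspond to $\kappa\approx1.25$. Thus delays have infinite mean, and clusters have infinite variance.

Mixing properties are a usual starting point for statistical work on such processes. For unmarked processes whose kernel has a moment of order $1+\delta$, polynomial rates of strong mixing were obtained by \citet{Cheysson2022} with one type of event, and by \citet{Boly2023} with several types. The latter deduce a functional central limit theorem. For exponential kernels, \citet{Dion2021} prove exponential $\beta$-mixing. The argument of \citet{Boly2023} needs delays with finite mean and an exponential inequality for the branching process, and ETAS has neither. The ETAS process is mixing in the sense of ergodic theory (see e.g.\ \citealp[Proposition A.1]{Banales2026}), and stable limit theorems are available for sums over heavy-tailed clusters \citep{Basrak2019}. Neither fact decides whether it is strongly mixing.

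The question has a practical side. A catalogue contains aftershocks of earthquakes that occurred before recording began, and these are hard to tell from background events \citep{Wang2010}. A natural correction is to add their expected contribution to the intensity \citep{vanderElst2017}. One may hope that this, or some better method, restores the rate $T^{-1/2}$, which holds under the regularity conditions of \citet{Ogata1978} and is optimal for kernels with compact support \citep{Davis2026}. Non-standard behaviour is known over nonparametric classes of kernels \citep{Herrera2026a}, and when the process approaches criticality as $T$ grows \citep{Herrera2026b}. We know of no result determining the optimal rate in the fixed, subcritical, parametric ETAS model.

We show that both questions are decided by the exponent $\gamma=p-1/\kappa$. Among the $T$ units of time preceding the origin, the largest productivity is of order $T^{1/\kappa}$. The corresponding event changes the intensity at time $T$ by about $T^{-\gamma}$, to be compared with a sampling noise of order $T^{-1/2}$. We prove that strong mixing holds exactly when $\gamma>1/2$. When $\gamma<1/2$, the unobserved past produces a random trend that is visible in the data. This trend is analytic, so one can try to remove it by extrapolation. We prove that extrapolation gains exactly a factor $(\log T)^{2\gamma}$, and that no estimator does better.

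Section \ref{sec:def} defines the model and Section \ref{sec:main} states the results. They are proved in Sections \ref{sec:mix} to \ref{sec:adapt}.

\section{Main definitions}\label{sec:def}

\subsection{Notation}

We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The notation $x\lesssim y$ means $x\le Cy$ with a constant depending only on the parameters of the model, and $x\asymp y$ means $x\lesssim y\lesssim x$. The norm and scalar product of $L^2[0,T]$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$.

For a stationary marked point process, let $\mathcal E_s^t$ be the $\sigma$-algebra generated by the times and marks of the events in $(s,t]$. The strong mixing and absolute regularity coefficients are
\[
\alpha(\tau)=\sup_{A\in\mathcal E_{-\infty}^0,\ B\in\mathcal E_\tau^\infty}|\P(A\cap B)-\P(A)\P(B)|,\qquad
\beta(\tau)=\E\sup_{B\in\mathcal E_\tau^\infty}|\P(B\mid\mathcal E_{-\infty}^0)-\P(B)|.
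\]
Both are non-increasing, $\alpha\le1/4$ and $2\alpha\le\beta\le1$. Strong mixing means that $\alpha(\tau)\to0$.

\subsection{The ETAS process}

Events occur at times $t_i$, with counting measure $N$. Each event receives a magnitude $M_i$, exponential with parameter $b$ and independent of what precedes it. Its productivity is $Y_i=Ke^{aM_i}$, so that
\[
\P(Y_i>y)=(y/K)^{-\kappa}\quad(y\ge K),\qquad \kappa=b/a.
\]
The conditional intensity of $N$ is
\[
\lambda(t)=\eta+\sum_{t_i<t}Y_i\,h(t-t_i),\qquad h(t)=(p-1)c^{p-1}(c+t)^{-p}\quad(t\ge0).
\]
We call $\eta>0$ the background rate and $\vartheta=(a,b,c,K,p)\in(0,\infty)^5$ the triggering parameter. We put $H(t)=\int_0^th$. The following assumption is in force throughout, and $\Theta$ denotes the open set of those $\vartheta$ which satisfy it.

\begin{assumption}
We have $p>1$, $\kappa>1$ and $r:=\E Y_i<1$.
\end{assumption}

We work with the stationary process given by the cluster construction. Immigrants form a Poisson process of rate $\eta$ on $\R$, and an event $(t_i,Y_i)$ has children according to a Poisson process of rate $Y_ih(\cdot-t_i)$. This process is ergodic, with mean rate $m=\eta/(1-r)$. Define
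\[
g(t)=\sum_{t_i\le0}Y_ih(t-t_i),\qquad \lambda_\tau(t)=\sum_{\tau<t_i<t}Y_ih(t-t_i),
\]
so that $\lambda=\eta+g+\lambda_0$ on $(0,\infty)$. We have $\E g=\eta G$ with $G=\frac r{1-r}(1-H)$, and we write $\bar g=g-\E g$. Finally,
\[
\gamma=p-1/\kappa>0 .
\]
Note that $\gamma\le1/2$ forces $\kappa<2$ and $p<3/2$.

\section{Main results}\label{sec:main}

\subsection{Strong mixing of the ETAS process}

\begin{theorem}\label{thm:mix}
The stationary ETAS process is strongly mixing if and only if $\gamma>1/2$. More precisely:
\begin{enumerate}
\item[(i)] If $\gamma>1/2$, then $\beta(\tau)\to0$. If moreover $\kappa<2$, then $\alpha(\tau)\asymp\beta(\tau)\asymp\tau^{1/2-\gamma}$ as $\tau\to\infty$.
\item[(ii)] If $\gamma=1/2$, then $\inf_\tau\alpha(\tau)>0$.
\item[(iii)] If $\gamma<1/2$, then $\alpha(\tau)=1/4$ and $\beta(\tau)=1$ for every $\tau>0$.
\end{enumerate}
\end{theorem}

The threshold does not involve $r$. In case (iii) both coefficients take their largest possible values at every lag, however weak the triggering is.

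\subsection{Applications to statistics}

The data are now the times and magnitudes of the events of the stationary process in $(0,T]$. Their law is denoted by $P^T_\eta$.

\subsubsection{A functional central limit theorem}

Consider the residual process in which the unobserved past is replaced by its mean,
\[
R(t)=N((0,t])-\int_0^t\bigl(\eta+\eta G(u)+\lambda_0(u)\bigr)\dd u .
\]

\begin{proposition}\label{prop:fclt}
If $\gamma>1/2$, then $\{(mT)^{-1/2}R(Tu),\,u\in[0,1]\}$ converges in distribution in $D([0,1])$ to the standard Brownian motion. If $\gamma\le1/2$, then $T^{-1/2}(R(2T)-R(T))$ has no Gaussian limit along any sequence $T\to\infty$.
\end{proposition}

\subsubsection{The optimal rate for the background intensity}

Proposition \ref{prop:fclt} concerns one statistic. The next theorem concerns all of them. Put
\[
\varepsilon_T=\begin{cases}T^{-1/2}&\text{if }\gamma\ge1/2,\\ (T\log^2T)^{-\gamma}&\text{if }\gamma<1/2.\end{cases}
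\]

\begin{theorem}\label{thm:minimax}
Let $\vartheta\in\Theta$ be known. If $\eta>0$ and $0\le\delta_T=o(\varepsilon_T)$, then
\begin{equation}\label{eq:indist}
\TV(P^T_\eta,P^T_{\eta+\delta_T})\to0 .
\end{equation}
Moreover, for $0<\eta_-<\eta_+<\infty$ and $T\to\infty$,
\[
\inf_{\hat\eta}\ \sup_{\eta\in[\eta_-,\eta_+]}\E_\eta|\hat\eta-\eta|\asymp\varepsilon_T,
\]
where the infimum is over all measurable functions of the data.
\end{theorem}

The loss affects the background rate only, and the knowledge of $\vartheta$ is not needed.

\begin{theorem}\label{thm:adapt}
Let $\Theta_0\subset\Theta$ be compact. There are estimators $\hat\vartheta_T$ and $\hat\eta_T$ such that, for every $\vartheta\in\Theta_0$ and $\eta>0$,
\[
\hat\vartheta_T-\vartheta=O_\P(T^{-1/2}),\qquad \hat\eta_T-\eta=O_\P(\varepsilon_T).
\]
\end{theorem}

\subsubsection{Two examples}

\paragraph{A non-mixing catalogue.} The values $p=1.1$ and $\kappa=1.25$ quoted in the introduction give $\gamma=0.3$. Then $\alpha\equiv1/4$, and the best possible error on $\eta$ is of order $T^{-0.3}(\log T)^{-0.6}$. By \eqref{eq:indist}, confidence intervals of length $O_\P(T^{-1/2})$ cannot keep a positive level uniformly over an interval of values of $\eta$.

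\paragraph{A mixing catalogue.} For $p=1.1$ and $\kappa=1.8$, we get $\alpha(\tau)\asymp\tau^{-2/45}$. Despite this slow decay, the residuals are asymptotically Brownian and all six parameters can be estimated at rate $T^{-1/2}$.

\begin{remark}
These results concern the temporal model with observed, untruncated magnitudes. They do not cover spatial versions of ETAS, or versions with a maximal magnitude.
\end{remark}

\section{Proof of Theorem \ref{thm:mix}}\label{sec:mix}

Until the end of Section \ref{sec:minimax} we choose the unit of time so that $c=1$, and we assume $\kappa<2$. The latter is no restriction. Indeed, if $\kappa\ge2$ then $\gamma>1/2$, and the proofs of the claims made in that case use the law of $Y_i$ only through $r$ and the bound $\P(Y_i>y)\lesssim y^{-\kappa}$. We may therefore lower $\kappa$ to a value in $(1,2)$ which keeps $\gamma>1/2$.

\subsection{Layout of the proof}

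Let $\psi=\sum_{k\ge1}r^kh^{*k}$. This is the mean density of the descendants of an event at time $0$ with a random productivity. One of $k$ delays with sum $t$ is at least $t/k$, so $h^{*k}(t)\le kh(t/k)\le k^{1+p}h(t)$ and
\begin{equation}\label{eq:psi}
\psi(t)\lesssim(1+t)^{-p}.
\end{equation}
The laws $\Pi_f,\Pi_{f'}$ of two Poisson processes with rates $f,f'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt f-\sqrt{f'})^2)$. Hence, for $f,f'\ge\eta$ and $q\ge0$,
\begin{equation}\label{eq:poisson}
\TV(\Pi_{qf},\Pi_{qf'})\le\Bigl(\frac1{4\eta}\int(f-f')^2q\Bigr)^{1/2}.
\end{equation}

Variances are infinite, and the following bound takes their place.

\begin{lemma}\label{lem:fluct}
Consider the cluster construction with a bounded immigration rate $\iota(t)$, and let $m_\iota=\iota+\psi*\iota$ be the mean rate of events. Let $f$ take values in a separable Hilbert space, put $f^*(t)=\|f(t)\|+\int_0^\infty\psi(u)\|f(t+u)\|\dd u$, and assume $\int f^*m_\iota<\infty$. Then $Z=\sum_iY_if(t_i)$ satisfies
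\[
\E\|Z-\E Z\|\lesssim\Bigl(\int(f^*)^\kappa m_\iota\Bigr)^{1/\kappa},
\]
with a constant independent of $\iota$. If $\iota$ is constant, the right-hand side is $\lesssim(\iota\int\|f\|^\kappa)^{1/\kappa}$.
\end{lemma}

Taking $f(t)=h(u-t)\1_{t\le0}$ gives
\begin{equation}\label{eq:gbar}
\E|\bar g(u)|\lesssim(1+u)^{-\gamma},\qquad u\ge0 .
\end{equation}
The variables $X_L=L^{\gamma-1}\int_L^{2L}\bar g$, $L\ge1$, are therefore tight. They are $\mathcal E_{-\infty}^0$-measurable, and they do not degenerate.

\begin{lemma}\label{lem:limit}
Every limit point of the law of $X_L$, as $L\to\infty$, is atomless and has infinite second moment.
\end{lemma}

This is enough for (iii). Let $\gamma<1/2$, fix $\tau$, and for $L>\tau$ put
\[
X_L'=L^{\gamma-1}\Bigl(N((L,2L])-\int_L^{2L}(\eta+\eta G+\lambda_\tau)\Bigr),
\]
which is $\mathcal E_\tau^\infty$-measurable. We have
\[
L^{1-\gamma}(X_L'-X_L)=\Bigl(N((L,2L])-\int_L^{2L}\lambda\Bigr)+\sum_{0<t_i\le\tau}Y_i\int_L^{2L}h(t-t_i)\dd t .
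\]
The first term has second moment $mL$, and the second is non-negative with mean at most $m\tau$. Hence $X'_L-X_L\to0$ in probability. Take a sequence along which the law of $X_L$ converges, and split $\R$ into $k$ intervals of equal mass under the limit. The probability that $X_L$ and $X_L'$ fall in the same interval tends to $1$, whereas it would tend to $1/k$ under independence. Taking $k=2$ gives $\alpha(\tau)=1/4$, and letting $k\to\infty$ gives $\beta(\tau)=1$.

Parts (i) and (ii) follow from the next two lemmas, where $\Delta=\gamma-1/2$.

\begin{lemma}\label{lem:beta}
If $\Delta>0$, then $\beta(\tau)\lesssim\tau^{-\Delta}$ for $\tau\ge1$.
\end{lemma}

\begin{lemma}\label{lem:alpha}
If $\Delta\ge0$, then $\liminf_{\tau\to\infty}\tau^\Delta\alpha(\tau)>0$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:fluct}}

Put $F(t)=f(t)+\int_0^\infty\psi(u)f(t+u)\dd u$. Then $\|F\|\le f^*$ and $F(t)-r\int_0^\infty h(u)F(t+u)\dd u=f(t)$. Let $\widetilde N(\mathrm dt,\mathrm dy)$ be the measure $\sum_i\delta_{(t_i,Y_i)}$ minus its compensator $\lambda(t)\dd t\,\P(Y\in\mathrm dy)$. Substituting $\lambda=\iota+\sum_iY_ih(\cdot-t_i)$ gives
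\[
\iint yF(t)\,\widetilde N(\mathrm dt,\mathrm dy)=Z-r\int F\iota=Z-\E Z .
\]
Let $B^\kappa=\int\|F\|^\kappa m_\iota$, which we may assume positive and finite. For $x>0$,
\[
\E[Y^2;Y\le x]\lesssim x^{2-\kappa},\qquad \E[Y;Y>x]\lesssim x^{1-\kappa}.
\]
By the martingale isometry, the integral over $\{y\|F(t)\|\le B\}$ has second moment $\lesssim B^{2-\kappa}B^\kappa$. The integral over the complement has first moment $\lesssim B^{1-\kappa}B^\kappa$. This proves the bound. The last claim is Young's inequality. \qed

\subsection{Proof of Lemma \ref{lem:limit}}

Up to an additive constant, $X_L$ is a sum of non-negative contributions, one for each point of the Poisson process of clusters. Its law is thus infinitely divisible. Let $\nu_L$ be its L\'evy measure. An immigrant in $(-L,0]$ with productivity $Y$ contributes at least $L^\gamma h(3L)Y\gtrsim L^{-1/\kappa}Y$. Therefore
\[
\liminf_{L\to\infty}\nu_L([x,\infty))\gtrsim x^{-\kappa},\qquad x>0 .
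\]
Any limit law is infinitely divisible, and its L\'evy measure satisfies the same lower bound \citep[Theorem 8.7]{Sato1999}. An infinitely divisible law whose L\'evy measure $\nu$ is infinite has no atoms, and its second moment is infinite when $\int_1^\infty x^2\nu(\mathrm dx)=\infty$ \citep[Theorems 27.4 and 25.3]{Sato1999}. \qed

\subsection{Proof of Lemma \ref{lem:beta}: an upper bound for $\beta(\tau)$}

Call an event old if its cluster has its immigrant in $(-\infty,0]$. Old events correspond to $\iota=\eta\1_{(-\infty,0]}$, and $m_\iota(t)\lesssim(1+t_+)^{1-p}$ by \eqref{eq:psi}. Put $\sigma=\tau/2$, and let $\mathcal G\supset\mathcal E_{-\infty}^0$ be generated by the old events up to time $\sigma$. Let $g^o(u)=\sum Y_ih(u-t_i)$, the sum being over these events.

Given $\mathcal G$, the process after time $\sigma$ has two independent parts. The first comes from the immigrants in $(0,\sigma]$, and does not depend on $\mathcal G$. The second consists of independent clusters whose roots form a Poisson process of rate $\eta+g^o$ on $(\sigma,\infty)$. A cluster with root $u$ meets $(\tau,\infty)$ with probability
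\[
q(u)\lesssim(1+(\tau-u)_+)^{1-p},
\]
and the other clusters may be discarded. Replacing $g^o$ by $\E g^o$ gives a deterministic law on $\mathcal E_\tau^\infty$, and $\beta(\tau)$ is at most twice the mean distance of the conditional law to it. By \eqref{eq:poisson},
\[
\beta(\tau)\lesssim\E\|g^o-\E g^o\|_{\mathcal H},\qquad\mathcal H=L^2((\sigma,\infty),q(u)\dd u).
\]

We apply Lemma \ref{lem:fluct} to $f(t)=h(\cdot-t)\1_{t\le\sigma}\in\mathcal H$. (To meet the integrability condition, restrict first to $(\sigma,L)$ and let $L\to\infty$.) Splitting $(\sigma,\infty)$ at $3\tau/4$, we get for $v\ge0$
\[
\|f(\sigma-v)\|_{\mathcal H}\lesssim\tau^{(1-p)/2}(1+v)^{1/2-p}+(\tau+v)^{1/2-p}.
\]
The same bound holds for $f^*(\sigma-v)$. Indeed, for $x\ge1$, splitting at $u=(x+v)/2$ and using \eqref{eq:psi} gives $\int_0^v\psi(u)(x+v-u)^{1/2-p}\dd u\lesssim(x+v)^{1/2-p}$. Since $\kappa(p-1/2)=1+\kappa\Delta$,
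\begin{align*}
\int(f^*)^\kappa m_\iota&\lesssim\tau^{\kappa(1-p)/2}\int_0^\infty(1+v)^{-1-\kappa\Delta}m_\iota(\sigma-v)\dd v+\tau^{-\kappa\Delta}\\
&\lesssim\tau^{\kappa(1-p)/2}\bigl(\tau^{1-p}+\tau^{-\kappa\Delta}\bigr)+\tau^{-\kappa\Delta}.
\end{align*}
As $\kappa<2$, we have $(1+\kappa/2)(p-1)\ge\kappa(p-1)\ge\kappa\Delta$. The last line is therefore $\lesssim\tau^{-\kappa\Delta}$. \qed

\subsection{Proof of Lemma \ref{lem:alpha}: a lower bound for $\alpha(\tau)$}

Consider the $\mathcal E_\tau^\infty$-measurable variable
\[
V=N((\tau,2\tau])-\int_\tau^{2\tau}\lambda_\tau=\sum_{\tau<t_i\le2\tau}\bigl(1-Y_iH(2\tau-t_i)\bigr).
\]
By stationarity, $V-\E V$ has the law of $N((0,\tau])-\int_0^\tau\lambda+\int_0^\tau\bar g$. Hence $\E|V-\E V|\lesssim\sqrt\tau$ by \eqref{eq:gbar}. Take $\xi=\xi_0\tau^{-1/2}$, with a constant $\xi_0>0$ so small that $|\E e^{\ii\xi V}|\ge1/2$. Put $U=\E[e^{\ii\xi V}\mid\mathcal E_{-\infty}^0]$. The covariance inequality for bounded variables, applied to real and imaginary parts, gives $\E|U-\E U|\le8\alpha(\tau)$.

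Let $V_u$ be the sum defining $V$, computed on a single cluster with root $u$, and let $\chi(u)=\E e^{\ii\xi V_u}-1$. Given $\mathcal E_{-\infty}^0$, the process on $(0,\infty)$ consists of independent clusters whose roots are Poisson with rate $\eta+g$. Thus
\[
U=\exp\int_0^{2\tau}(\eta+g)\chi=\Phi_\tau\exp\int_0^{2\tau}\bar g\chi
\]
with $\Phi_\tau$ deterministic. For $u\le\tau$, \eqref{eq:psi} gives $|\chi(u)|\le\xi\E|V_u|\lesssim\xi(1+\tau-u)^{1-p}$. For $\tau<u\le2\tau$, the variable $V_u-1$ is the number of descendants born by time $2\tau$ minus its compensator. It is centred with variance at most $\int\psi$, so $|\chi(u)-\ii\xi|\lesssim\xi^2$. By \eqref{eq:gbar},
\[
\E\Bigl|\int_0^{2\tau}\bar g\chi-\ii\xi\int_\tau^{2\tau}\bar g\Bigr|\lesssim\xi^2\tau^{1-\gamma}+\xi\int_0^\tau(1+u)^{-\gamma}(1+\tau-u)^{1-p}\dd u=o(\xi\tau^{1-\gamma}).
\]
For the last step, the integral over $(0,\tau/2)$ is $\lesssim\tau^{3/2-p}=o(\tau^{1-\gamma})$ because $\kappa<2$, and the integral over $(\tau/2,\tau)$ is $\tau^{-\gamma}o(\tau)$. We have proved that
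\[
U=\Phi_\tau\exp\bigl(\xi_0\tau^{-\Delta}(\ii X_\tau+o_\P(1))\bigr).
\]
Since $|U|\le1$ and $|\E U|\ge1/2$, this implies $\liminf|\Phi_\tau|\ge1/2$. Let $U'$ be an independent copy of $U$. Along any sequence on which the law of $X_\tau$ converges, its limit is atomless, so $\tau^\Delta|U-U'|$ is bounded away from $0$ in probability. As $\E|U-U'|\le16\alpha(\tau)$, the lemma follows. \qed

\section{Proof of Proposition \ref{prop:fclt}}

Write $R(t)=\mathcal M(t)+\int_0^t\bar g$, where $\mathcal M(t)=N((0,t])-\int_0^t\lambda$. The martingale $\mathcal M$ has unit jumps, and its bracket $\int_0^t\lambda$ is almost surely equivalent to $mt$ by the ergodic theorem. Hence $(mT)^{-1/2}\mathcal M(T\cdot)$ converges to Brownian motion \citep{Rebolledo1980}. If $\gamma>1/2$, then $\E\int_0^T|\bar g|=o(\sqrt T)$ by \eqref{eq:gbar}, which proves the first claim.

For the second, $T^{-1/2}(R(2T)-R(T))$ is the sum of $T^{1/2-\gamma}X_T$ and a variable with second moment $m$. If $\gamma<1/2$, its modulus tends to infinity in probability, by Lemma \ref{lem:limit}. If $\gamma=1/2$, a Gaussian limit would make some limit point of $X_T$ a difference of two square integrable variables, which contradicts the same lemma. \qed

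\section{Proof of Theorem \ref{thm:minimax}}\label{sec:minimax}

\subsection{Layout of the proof}

Call $s=1-t_i\ge1$ the age of an event with $t_i\le0$. Such an event contributes $(p-1)Y_ik_s$ to $g$, where
\[
k_s(t)=(t+s)^{-p}\quad(0\le t\le T),\qquad \|k_s\|_2\le\min(s^{1/2-p},\,T^{1/2}s^{-p}).
\]
Both bounds depend on how well a constant can be separated from combinations of the $k_s$. The duality between linear estimators and lower bounds goes back to \citet{Donoho1994}. Polynomials of logarithmic degree are used in a similar way by \citet{Wu2019}, and for analytic extrapolation by \citet{Demanet2019}.

\paragraph{The upper bound.} We use weights which reduce the influence of the past to what it would be after a delay $n^2T$.

\begin{lemma}\label{lem:weights}
There is an absolute constant $B\ge2$ with the following property. For all $T>0$, integers $n\ge2$ and $p\in(1,2]$, there is a function $w$ on $[0,T]$, smooth in $p$, such that
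\[
\int_0^Tw=1,\qquad\|w\|_\infty+\|\partial_pw\|_\infty\le B^n/T,\qquad|\langle w,k_s\rangle|\lesssim(s+n^2T)^{-p}\quad(s>0).
\]
\end{lemma}

For $n=1$ and any $p>1$, the function $w=\frac2T\1_{[T/4,3T/4]}$ has these properties. Define
\begin{equation}\label{eq:estimator}
\hat\eta(\vartheta,n)=\frac{\int_0^Tw(t)\,(N(\mathrm dt)-\lambda_0(t)\dd t)}{1+\langle w,G\rangle}.
\end{equation}
Since $G$ is a multiple of $\int_1^\infty k_s\dd s$, the denominator is $1+O(T^{1-p})$. The numerator minus $\eta$ times the denominator equals $\int w\dd\mathcal M+\langle w,\bar g\rangle$. The martingale isometry and Lemma \ref{lem:fluct} give, for large $T$ and uniformly in $\eta\le\eta_+$,
\begin{equation}\label{eq:risk}
\E|\hat\eta(\vartheta,n)-\eta|\lesssim B^nT^{-1/2}+(n^2T)^{-\gamma}.
\end{equation}
Both terms are $\lesssim\varepsilon_T$ for
\begin{equation}\label{eq:n}
n=n_T(\gamma)=\max\Bigl(1,\Bigl\lfloor\frac{(1/2-\gamma)\log T}{2\log B}\Bigr\rfloor\Bigr).
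\end{equation}
This choice is allowed, since $n\ge2$ implies $\gamma<1/2$ and so $p<3/2$.

\paragraph{The lower bound.} It suffices to prove \eqref{eq:indist}, because the larger of the risks of an estimator at $\eta$ and $\eta+\delta$ is at least $\frac\delta2(1-\TV(P^T_\eta,P^T_{\eta+\delta}))$.

Let $\mathcal L_\eta$ be the law of $g$ in $L^2[0,T]$. By superposition of immigrants, $\mathcal L_\eta*\mathcal L_{\eta'}=\mathcal L_{\eta+\eta'}$. The data are obtained from a Poisson process of rate $\eta+g$ by a mechanism which does not involve $\eta$. Hence, by \eqref{eq:poisson}, any coupling of $g^+\sim\mathcal L_{\eta+\delta}$ and $g^-\sim\mathcal L_\eta$ gives
\begin{equation}\label{eq:reduction}
\TV(P^T_\eta,P^T_{\eta+\delta})\lesssim\E\min(1,\|\delta+g^+-g^-\|_2).
\end{equation}
If $\gamma\ge1/2$, take $g^+=g^-+g^\delta$ with an independent $g^\delta\sim\mathcal L_\delta$. In this case $\int_1^\infty\|k_s\|_2^\kappa\dd s\lesssim\log T$. By Lemma \ref{lem:fluct}, the right-hand side of \eqref{eq:reduction} is $\lesssim\delta\sqrt T+(\delta\log T)^{1/\kappa}$, which proves \eqref{eq:indist}.

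In the rest of the lower bound, $\gamma<1/2$ and $T$ is large. The letter $\epsilon$ stands for a positive exponent depending only on $p$ and $\kappa$, which may decrease from one statement to the next. We shall hide the constant $\delta$ by changing the productivities of $O(\log^2T)$ unobserved immigrants. This also changes their descendants, which creates a random error that is still visible in the data. That error is in turn hidden by other immigrants, and so on.

The cost of hiding a function is measured by the following norm. Put
\[
n=\log T,\qquad S=n^2T,\qquad x(s)=n\arsinh\sqrt{T/s},\qquad\omega(s)=S^\gamma s^{-p}(1+x(s)^2),
\]
so that $\varepsilon_T=S^{-\gamma}$. The function $\omega$ is decreasing, and $x(s)\le n^2$ for $s\ge1$. Define
\[
\mathcal W=\{w:\ \|w\|_2\le1,\ |\langle w,k_s\rangle|\le\omega(s)\text{ for all }s>0\},\qquad\|f\|_*=\sup_{w\in\mathcal W}\langle w,f\rangle .
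\]

\begin{lemma}\label{lem:norm}
We have $T^{-1/2}\|f\|_2\le\|f\|_*\le\|f\|_2$ and $\|1\|_*\le S^\gamma$. Moreover,
\begin{gather}
\|k_s\|_*\lesssim n^4S^\gamma s^{-p}\quad(s\ge1),\qquad\int_1^\infty\|k_s\|_*\dd s\lesssim T^{-\epsilon}S^\gamma,\label{eq:k}\\
\|k_{s-u}-k_s\|_*\lesssim n^5S^\gamma s^{-p}\,u/s\qquad(s\ge2,\ 0\le u\le s/2).\label{eq:lip}
\end{gather}
\end{lemma}

Let $d\in(0,1/2]$ be an absolute constant, chosen in the proof of the next lemma. Define $\sigma_j$ by $x(\sigma_j)=jd$, that is $\sigma_j=T/\sinh^2(jd/n)$. Let $I_j=(\sigma_{j+1},\sigma_j]$ for $1\le j\le J$, where $J$ is the first index with $\sigma_J\le S^{2\gamma}$. We have $\sigma_1\sim S/d^2$ and $\sigma_j/\sigma_{j+1}\le4\cosh^2(d/n)\le5$. Using also that $\sinh(x)/x$ increases, we obtain
\begin{equation}\label{eq:cells}
\sigma_{J+1}\ge S^{2\gamma}/25\ge T^{2\gamma},\qquad J\lesssim n^2,\qquad\sigma_j\lesssim S,\qquad|I_j|\ge\sigma_j/(j+1).
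\end{equation}
Put $\mu=(p-1)/(1-r)$.

\begin{lemma}\label{lem:sampling}
For any points $s_j\in I_j$, $1\le j\le J$, every $f\in L^2[0,T]$ can be written as
\[
f=\mu\sum_{j=1}^JA_jk_{s_j}+e,\qquad\text{with}\quad\sum_{j=1}^J|A_j|\,\omega(s_j)+\|e\|_2\lesssim\|f\|_* .
\]
\end{lemma}

Let $\Gamma_s(y)$ be the total contribution to $g$ of an event of age $s$ and productivity $y$, and of its descendants. We generate the children from a Poisson process of intensity $h(u)\dd u\dd y'$, keeping the points with $y'\le y$, and attach an independent cluster to each. Then $y\mapsto\Gamma_s(y)$ has stationary independent increments. It is nearly linear in the following sense.

\begin{lemma}\label{lem:cascade}
If $s\ge T^{2\gamma}$ and $y\ge T^{\gamma/2}$, then $\E\|\Gamma_s(y)-\mu yk_s\|_*\lesssim T^{-\epsilon}y\,\omega(s)$.
\end{lemma}

These lemmas yield one round of the coupling.

\begin{lemma}\label{lem:round}
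Fix $\eta_0>0$ and $\zeta\in(0,1)$. For all large $T$ and all $f\in L^2[0,T]$, one can construct $g,g'$, each of law $\mathcal L_{\eta_0}$, an event $E$, and random functions $e,\tilde f$ vanishing outside $E$, such that
\[
f-(g'-g)=e+\tilde f\quad\text{on }E,
\]
\[
\P(E^c)\lesssim\zeta+\|f\|_*/\zeta,\qquad\|e\|_2\lesssim\|f\|_*+T^{-\epsilon},\qquad\E\|\tilde f\|_*\lesssim T^{-\epsilon}\|f\|_* .
\]
The constants may depend on $\eta_0$ but not on $\zeta$, and the construction is measurable in $f$.
\end{lemma}

We now conclude. With $\epsilon$ as in Lemma \ref{lem:round}, take $\ell=\lceil1/\epsilon\rceil$ and $\eta_0=\eta/\ell$. Draw $g^\delta\sim\mathcal L_\delta$ and put $f_0=\delta+g^\delta$. By Lemma \ref{lem:norm},
\[
\E\|f_0\|_*\lesssim\delta S^\gamma+\delta\int_1^\infty\|k_s\|_*\dd s\lesssim\delta S^\gamma .
\]
For $k=1,\dots,\ell$, apply Lemma \ref{lem:round} to $f_{k-1}$ with fresh randomness. Call the output $g_k,g'_k,E_k,e_k$, and put $f_k=\tilde f$. Conditionally on $g^\delta$ and the earlier rounds, each of $g_k$ and $g_k'$ has law $\mathcal L_{\eta_0}$. Therefore
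\[
g^+=g^\delta+\sum_{k=1}^\ell g_k\sim\mathcal L_{\eta+\delta},\qquad g^-=\sum_{k=1}^\ell g_k'\sim\mathcal L_\eta .
\]
On $\bigcap_kE_k$ we have $\delta+g^+-g^-=\sum_ke_k+f_\ell$. Moreover $\E\|f_k\|_*\lesssim T^{-k\epsilon}\delta S^\gamma$, and so $\E\|f_\ell\|_2\le T^{1/2}\E\|f_\ell\|_*\lesssim\delta S^\gamma$. By \eqref{eq:reduction},
\[
\TV(P^T_\eta,P^T_{\eta+\delta})\lesssim\zeta+\delta S^\gamma/\zeta+T^{-\epsilon}.
\]
Take $\delta=\delta_T=o(S^{-\gamma})$, let $T\to\infty$, and then let $\zeta\to0$. This proves \eqref{eq:indist}.

\subsection{Proof of Lemma \ref{lem:weights}: construction of the weights}

Write $t=T/2+Tu/4$ with $u\in[-1,1]$, and $y=T/(2s+T)\in(0,1)$. Then
\[
k_s(t)=(s+T/2)^{-p}\sum_{k\ge0}c_ku^ky^k,\qquad c_k=2^{-k}\binom{-p}{k}.
\]
For $1<p\le2$ we have $2^{-k}\le|c_k|\le(k+1)2^{-k}$ and $|\partial_p\log|c_k||\le k$. With $\mathsf T_n$ the Chebyshev polynomial, put
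\[
Q(y)=\Bigl(\frac{1-\mathsf T_n(1-2y)}{2n^2y}\Bigr)^2=\sum_{k\ge0}q_ky^k .
\]
This polynomial has degree less than $2n$. At $y=\sin^2\varphi$ it equals $(\sin n\varphi/(n\sin\varphi))^4$. Hence $Q(0)=1$ and $0\le Q(y)\le4(1+n^2y)^{-2}$ on $[0,1]$. Cauchy's estimate on $|y|=1$ gives $|q_k|\le C^n$, where $C$ denotes absolute constants.

Let $\Lambda$ be the linear form on polynomials with $\Lambda(u^k)=q_k/c_k$. For an integer $L\ge2$, and with $\mathsf P_j$ the Legendre polynomials, put
\[
v=\sum_{j\le Ln}(j+\tfrac12)\Lambda(\mathsf P_j)\mathsf P_j .
\]
By orthogonality, $\int_{-1}^1u^kv(u)\dd u=q_k/c_k$ for all $k\le Ln$. Laplace's integral formula gives $|\mathsf P_j(z)|\le(|z|+\sqrt{1+|z|^2})^j\le e^{j|z|}$. By Cauchy's estimate on $|z|=1/L$, the $k$-th coefficient of $\mathsf P_j$ has modulus at most $L^ke^n$ when $j\le Ln$. Thus $|\Lambda(\mathsf P_j)|+|\partial_p\Lambda(\mathsf P_j)|\le(CL^2)^n$. Since $|\mathsf P_j|\le1$ on $[-1,1]$,
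\[
\|v\|_\infty+\|\partial_pv\|_\infty\le(CL^3)^n .
\]
Consequently, for $0\le y\le1$,
\[
\Bigl|\int_{-1}^1v(u)\sum_kc_ku^ky^k\dd u-Q(y)\Bigr|\le2(CL^3)^n\sum_{k>Ln}(k+1)2^{-k}\le e^{-n},
\]
once $L$ is a large enough absolute constant. Define $w(t)=4v(u)/T$ on $[T/4,3T/4]$, and $w=0$ elsewhere. Then $\int w=q_0/c_0=1$, and
\[
|\langle w,k_s\rangle|\lesssim(s+T/2)^{-p}(1+n^2y)^{-p}=(s+T/2+n^2T/2)^{-p}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:norm}: a Bernstein inequality}

Let $\|w\|_2\le1$, and define
\[
P(z)=\int_0^Tw(t)\Bigl(1+\frac tT\sinh^2\frac zn\Bigr)^{-p}\dd t .
\]
This function is even and real on $\R$, with $P(0)=\langle w,1\rangle$ and $P(x(s))=s^p\langle w,k_s\rangle$. In the strip $|\operatorname{Im}z|\le\pi n/4$ we have $\operatorname{Re}\cosh(2z/n)\ge0$, that is, $\operatorname{Re}\sinh^2(z/n)\ge-1/2$. So $P$ is analytic there, and $|P|\le2^p\sqrt T\le e^n$. Put
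\[
D=\max\Bigl(1,\ \sup_{x\in\R}\frac{|P(x)|}{1+x^2}\Bigr)<\infty .
\]
The three-lines theorem, applied to $P(z)/(z+\ii)^2$ in the upper half of the strip, gives $|P(z)|\le D|z+\ii|^2e^{4\operatorname{Im}z/\pi}$. The lower half is covered by conjugation. Cauchy's estimate on circles of radius $1$ yields
\begin{equation}\label{eq:bernstein}
|P'(x)|\le C_0D(1+x^2),\qquad x\in\R,
\end{equation}
with an absolute constant $C_0\ge1$.

If $w\in\mathcal W$, then $D\le S^\gamma$, so $|\langle w,1\rangle|\le S^\gamma$. Since $|x'(s)|\le n/(2s)$, the derivative of $s\mapsto\langle w,k_s\rangle=s^{-p}P(x(s))$ is $\lesssim n\omega(s)/s$ in modulus. Together with $x(s)\le n^2$, this gives \eqref{eq:lip}.

Next, $\mathcal W$ lies in the unit ball of $L^2$ and contains the ball of radius $T^{-1/2}$, because $\|k_s\|_2\le T^{1/2}s^{-p}$. This gives the comparison of the norms. The first bound in \eqref{eq:k} follows from $\|k_s\|_*\le\omega(s)$. Using it for $s>S^{\gamma/2}$, and $\|k_s\|_*\le\|k_s\|_2\le1$ otherwise, we get
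\[
\int_1^\infty\|k_s\|_*\dd s\lesssim S^{\gamma/2}+n^4S^\gamma S^{-(p-1)\gamma/2},
\]
which is the second bound. \qed

\subsection{Proof of Lemma \ref{lem:sampling}}

Consider the norm
\[
\mathcal N(f)=\inf_{A\in\R^J}\Bigl\{\sum_j|A_j|\omega(s_j)+\Bigl\|f-\sum_jA_jk_{s_j}\Bigr\|_2\Bigr\}.
\]
By the Hahn--Banach theorem, $\mathcal N(f)$ is the supremum of $\langle w,f\rangle$ over those $w$ with $\|w\|_2\le1$ and $|\langle w,k_{s_j}\rangle|\le\omega(s_j)$ for $1\le j\le J$. It suffices to show that every such $w$ lies in $6\mathcal W$.

Let $P$ and $D$ be as in the previous proof, and choose $d=1/(12C_0)$. The points $x_j=x(s_j)$ lie in $[jd,(j+1)d)$ and satisfy $|P(x_j)|\le S^\gamma(1+x_j^2)$. Every $x\in[0,Jd]$ is within $2d$ of one of them, and $1+x'^2\le3(1+x^2)$ whenever $|x-x'|\le1$. Hence \eqref{eq:bernstein} gives
\[
|P(x)|\le3(1+x^2)(S^\gamma+2dC_0D)=(1+x^2)(3S^\gamma+D/2).
\]
If $x=x(s)>Jd$, then $s\le S^{2\gamma}$ and $|P(x)|\le s^p\|k_s\|_2\le s^{1/2}\le S^\gamma$. Therefore $D\le3S^\gamma+D/2$. So $D\le6S^\gamma$, which gives $w\in6\mathcal W$. \qed

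\subsection{Proof of Lemma \ref{lem:cascade}}

Let $u_i>0$ be the delays between the event and all its descendants, including those born after time $0$. Let $Y_i$ be their productivities and $Z=\sum_iY_i$. The measure $\sum_iY_i\delta_{u_i}$ has mean $y\psi(u)\dd u$, so $y+\E Z=y/(1-r)$ and
\[
\frac{\Gamma_s(y)-\mu yk_s}{p-1}=(Z-\E Z)k_s+\sum_iY_i\bigl(k_{s-u_i}\1_{u_i\le s-1}-k_s\bigr).
\]
Lemma \ref{lem:fluct}, with $\iota=yh\1_{(0,\infty)}$ and $f=1$, gives $\E|Z-\E Z|\lesssim y^{1/\kappa}$. The expected $\|\cdot\|_*$-norm of the sum is at most $y$ times
\[
\int_0^{s/2}\psi(u)\|k_{s-u}-k_s\|_*\dd u+\|k_s\|_*\int_{s/2}^\infty\psi+\sup_{u\ge s/2}\psi(u)\int_1^\infty\|k_{s'}\|_*\dd s' .
\]
Using \eqref{eq:psi}, \eqref{eq:k}, \eqref{eq:lip} and $p<2$, we obtain
\[
\E\|\Gamma_s(y)-\mu yk_s\|_*\lesssim yS^\gamma s^{-p}\bigl(n^4y^{1/\kappa-1}+n^5s^{1-p}+T^{-\epsilon}\bigr).
\]
By the assumptions on $s$ and $y$, the last factor is bounded by a negative power of $T$. Finally, $S^\gamma s^{-p}\le\omega(s)$. \qed

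\subsection{Proof of Lemma \ref{lem:round}: the coupling}

Put $y_j=\zeta/\omega(\sigma_j)$. By \eqref{eq:cells}, $y_j\gtrsim\zeta n^{-4}S^{-\gamma}T^{2\gamma}$, so $y_j\ge K$ for all $j\le J$ when $T$ is large. Call an immigrant large if, for some $j$, its age lies in $I_j$ and its productivity exceeds $y_j$. Since $p\kappa-1=\gamma\kappa$, the mean number of large immigrants with age in $I_j$ is
\[
\eta_0|I_j|(y_j/K)^{-\kappa}\gtrsim\zeta^{-\kappa}j^{-1}(S/\sigma_j)^{\gamma\kappa}j^{2\kappa}\gtrsim j/\zeta .
\]
Let $E_0$ be the event that each $I_j$ contains one. As $\sum_{j\ge1}e^{-jx}\le1/x$ for $x>0$, we have $\P(E_0^c)\lesssim\zeta$.

We give the large immigrants the same ages in both copies, and take $g'=g$ outside $E_0$. On $E_0$, select the oldest large immigrant of each $I_j$, and let $s_j$ be its age. All the other immigrants, with their clusters, are common to the two copies.

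Apply Lemma \ref{lem:sampling} to $f$ and these ages. To make the choice measurable, double the constant in that lemma and take the first admissible $(A_j)$ in a fixed enumeration of $\mathbb Q^J$. Then move the terms with $|A_j|<T^{\gamma/2}$ into $e$, and set these $A_j$ to zero. Since $\|k_{s_j}\|_2\le s_j^{-1/2}\le T^{-\gamma}$, this increases $\|e\|_2$ by $O(n^2T^{-\gamma/2})$.

Given the ages, the productivities of the selected immigrants are independent, and the $j$-th is Pareto with index $\kappa$ and lower endpoint $y_j$. Its density is decreasing on $[y_j,\infty)$ and bounded by $\kappa/y_j$. Its total variation distance to its translate by $A_j$ is therefore at most $\kappa|A_j|/y_j$. So we can draw pairs $(Y_j,Y_j')$, independently over $j$ and with both marginals equal to this Pareto law, such that
\[
\sum_j\P(Y_j'\ne Y_j+A_j\mid\text{ages})\le\frac\kappa\zeta\sum_j|A_j|\omega(s_j)\lesssim\frac{\|f\|_*}\zeta .
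\]
Here we used $\omega(\sigma_j)\le\omega(s_j)$. Let $E$ be the event that $E_0$ holds and $Y_j'=Y_j+A_j$ for all $j$.

Finally, draw independent processes $\Gamma_{s_j}(\cdot)$, independently of these pairs. Let the $j$-th selected immigrant contribute $\Gamma_{s_j}(Y_j)$ to $g$ and $\Gamma_{s_j}(Y_j')$ to $g'$. Then $g$ and $g'$ both have law $\mathcal L_{\eta_0}$. On $E$, we have $f-(g'-g)=e+\tilde f$ with
\[
\tilde f=\sum_j\Bigl(\mu A_jk_{s_j}-\bigl[\Gamma_{s_j}(Y_j+A_j)-\Gamma_{s_j}(Y_j)\bigr]\Bigr),
\]
and we put $e=\tilde f=0$ outside $E$. Given the ages and the pairs, the $j$-th term is distributed as $\pm(\mu|A_j|k_{s_j}-\Gamma_{s_j}(|A_j|))$. By Lemma \ref{lem:cascade}, the conditional mean of $\|\tilde f\|_*$ is $\lesssim T^{-\epsilon}\sum_j|A_j|\omega(s_j)\lesssim T^{-\epsilon}\|f\|_*$. \qed

\section{Proof of Theorem \ref{thm:adapt}}\label{sec:adapt}

The parameter $c$ is again arbitrary. The weights $w$ do not involve it, and \eqref{eq:risk} remains valid by a change of time unit.

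We estimate $\vartheta$ from the magnitudes of the events that are followed by a quiet period. As in a partial likelihood, the unknown part of the intensity cancels. Number the events after time $0$ in increasing order. Let $\mathcal G_i$ be generated by $t_i$ and by all earlier events with their magnitudes. Given $\mathcal G_i$, the magnitude $M_i$ is exponential, and
\[
\P(t_{i+1}-t_i>u\mid\mathcal G_i,M_i)=\pi_i(u)\exp\bigl(-KH(u)e^{aM_i}\bigr),
\]
where $\pi_i(u)>0$ is $\mathcal G_i$-measurable. Let $F_\vartheta(u,\cdot)$ be the distribution function of the density on $(0,\infty)$ proportional to $\exp(-bx-KH(u)e^{ax})$. Then
\[
\1_{t_i\le T-3}\,\1_{t_{i+1}-t_i>u}\bigl(\1_{M_i\le x}-F_\vartheta(u,x)\bigr),\qquad i\ge1,
\]
are martingale differences, and their sum has second moment at most $mT$. For $u\in\{0,1,2,3\}$ and $x\in\{1,2\}$, let $\hat F(u,x)$ be the proportion of magnitudes below $x$ among the events with $t_i\le T-3$ and $t_{i+1}-t_i>u$. By the ergodic theorem, the number of these events is asymptotic to a positive multiple of $T$. Thus $\hat F-F_\vartheta=O_\P(T^{-1/2})$ in $\R^8$.

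We check that the smooth map $\vartheta\mapsto F_\vartheta\in\R^8$ is injective. First, $F_\vartheta(0,1)$ determines $b$. Next fix $u\in\{1,2,3\}$ and put $A=KH(u)$. Two densities with the same masses on $(0,1)$, $(1,2)$ and $(2,\infty)$ agree at three points. The derivative of their log-ratio, $a'A'e^{a'x}-aAe^{ax}$, then has two zeros, which forces $(a,A)=(a',A')$. So $a$ is determined, and so are the integrals of $Kh$ over $(0,1)$, $(1,2)$ and $(2,3)$. For two functions $Kh$, the derivative of the log-ratio is $p'/(c'+t)-p/(c+t)$, so the same argument determines $(c,K,p)$.

The differential is injective for the same reason. A tangent vector in its kernel has $\dot b=0$. The corresponding variations of the log-density and of $\log(Kh)$ each have three zeros, so their derivatives
\[
-e^{ax}(a\dot A+A\dot a+aA\dot ax)\qquad\text{and}\qquad\bigl(p\dot c-\dot p(c+t)\bigr)/(c+t)^2
\]
each have two zeros. Hence the vector vanishes. By compactness, $|\vartheta-\vartheta'|\le C|F_\vartheta-F_{\vartheta'}|$ on $\Theta_0$. A measurable minimiser $\hat\vartheta_T$ of $|\hat F-F_{\vartheta'}|$ over $\vartheta'\in\Theta_0$ therefore satisfies $\hat\vartheta_T-\vartheta=O_\P(T^{-1/2})$.

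Let $\hat\gamma$ be the corresponding value of $\gamma$, and put $\hat\eta_T=\hat\eta(\hat\vartheta_T,n_T(\hat\gamma))$, as in \eqref{eq:estimator} and \eqref{eq:n}. With probability tending to one, $n_T(\hat\gamma)=1$ if $\gamma\ge1/2$, and $|n_T(\hat\gamma)-n_T(\gamma)|\le1$ otherwise. It is thus enough to treat at most three deterministic values of $n$, and for each of them both terms of \eqref{eq:risk} are $\lesssim\varepsilon_T$.

On a small ball around $\vartheta$, the quantity $Ke^{aM}h(t)$ and its gradient in the parameter are bounded by $Ce^{a'M}(1+t)^{-p'}$, with $a'<b$ and $p'>1$. On the same ball, $G$ and its gradient are bounded. By Lemma \ref{lem:weights}, the gradients of the numerator and denominator of \eqref{eq:estimator} are then $O_\P(B^n)$, uniformly on the ball. The denominator at $\vartheta$ tends to $1$, so
\[
\hat\eta(\hat\vartheta_T,n)-\hat\eta(\vartheta,n)=O_\P(B^nT^{-1/2})=O_\P(\varepsilon_T).
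\]
Together with \eqref{eq:risk}, this completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Banales and Jaramillo(2026)]{Banales2026} I.~Banales and A.~Jaramillo. Projected Wasserstein--Fisher--Rao flows for Hawkes background-intensity estimation. arXiv:2610.19588, 2026.

\bibitem[Basrak et~al.(2019)]{Basrak2019} B.~Basrak, O.~Wintenberger and P.~\v Zugec. On total claim amount for marked Poisson cluster models. arXiv:1903.09387, 2019.

\bibitem[Boly et~al.(2023)]{Boly2023} O.~Boly, F.~Cheysson and T.~H. Nguyen. Mixing properties for multivariate Hawkes processes. arXiv:2311.11730, 2023.

\bibitem[Cheysson and Lang(2022)]{Cheysson2022} F.~Cheysson and G.~Lang. Spectral estimation of Hawkes processes from count data. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Davis and Kresin(2026)]{Davis2026} L.~Davis and C.~Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

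\bibitem[Demanet and Townsend(2019)]{Demanet2019} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.

\bibitem[Dion et~al.(2021)]{Dion2021} C.~Dion, S.~Lemler and E.~L\"ocherbach. Exponential ergodicity for diffusions with jumps driven by a Hawkes process. \emph{Theory Probab. Math. Statist.}, 102, 2021.

\bibitem[Donoho(1994)]{Donoho1994} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.

\bibitem[Hawkes and Oakes(1974)]{Hawkes1974} A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11, 1974.

\bibitem[Helmstetter(2003)]{Helmstetter2003} A.~Helmstetter. Is earthquake triggering driven by small earthquakes? \emph{Phys. Rev. Lett.}, 91, 2003.

\bibitem[Herrera-Mar\'in(2026a)]{Herrera2026a} M.~Herrera-Mar\'in. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267, 2026a.

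\bibitem[Herrera-Mar\'in(2026b)]{Herrera2026b} M.~Herrera-Mar\'in. Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268, 2026b.

\bibitem[Ogata(1978)]{Ogata1978} Y.~Ogata. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. \emph{Ann. Inst. Statist. Math.}, 30, 1978.

\bibitem[Ogata(1988)]{Ogata1988} Y.~Ogata. Statistical models for earthquake occurrences and residual analysis for point processes. \emph{J. Amer. Statist. Assoc.}, 83, 1988.

\bibitem[Rebolledo(1980)]{Rebolledo1980} R.~Rebolledo. Central limit theorems for local martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 51, 1980.

\bibitem[Sato(1999)]{Sato1999} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[Utsu et~al.(1995)]{Utsu1995} T.~Utsu, Y.~Ogata and R.~S. Matsu'ura. The centenary of the Omori formula for a decay law of aftershock activity. \emph{J. Phys. Earth}, 43, 1995.

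\bibitem[van der Elst(2017)]{vanderElst2017} N.~J. van der Elst. Accounting for orphaned aftershocks in the earthquake background rate. \emph{Geophys. J. Int.}, 211, 2017.

\bibitem[Wang et~al.(2010)]{Wang2010} Q.~Wang, D.~D. Jackson and J.~Zhuang. Missing links in earthquake clustering models. \emph{Geophys. Res. Lett.}, 37, 2010.

\bibitem[Wu and Yang(2019)]{Wu2019} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.

\end{thebibliography}

\end{document}
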